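# The Minimax Rate of Communication-Efficient Federated Ensemble Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

When an ensemble of $q$ pre-trained predictors is fitted by federated learning, the main cost is sending predictors to clients. With $C$ predictors per round and $T$ rounds, Hamer, Mohri, and Suresh (2020) proved a rate of $(CT)^{-1/3}$ for losses with bounded third derivatives and asked whether it is optimal. We show that the minimax excess loss over all convex Lipschitz losses is $\Theta(\min\{1,\sqrt{(q/C+\ln q)/T}\})$. No smoothness is required and no logarithm is hidden. The best earlier bound we know has $(q/C)\ln q$ in place of $q/C+\ln q$. For smooth losses, an efficient mirror descent algorithm attains the rate. For general losses, the server's rule comes from minimax duality and is not claimed to be computationally efficient. We also determine the rate for the agnostic loss up to logarithmic factors.

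## 1. Introduction

A model too large for a client's device can still be trained on client data if it is a mixture of smaller, fixed predictors. The server sends a few predictors at a time and learns only the mixture weights. Hamer et al. (2020) introduced this approach with the FedBoost algorithm.

Their main convergence result, Theorem 2, bounds the excess loss by $O(T^{-1/2})$ plus a sampling bias, which is $O(1/C)$ under weighted sampling. By keeping the same clients for several rounds, their Corollary 2 obtains the vanishing rate $O((CT)^{-1/3})$. They left its optimality open.

A different baseline is to send all $q$ predictors to every client and run exponentiated gradient. For $C\le q$ this gives $O(\sqrt{q\ln q/(CT)})$ for any convex Lipschitz loss. For general losses we know of no sampling scheme that improves on it. Can sampling predictors reduce the total communication at all, and by how much?

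We answer both questions:

- **Exact rate.** The minimax rate is $\sqrt{(q/C+\ln q)/T}$, up to universal constants. One protocol reaches accuracy $\epsilon$ with $O(q/\epsilon^2)$ transmissions and $O(\ln q/\epsilon^2)$ clients, and both counts are optimal.
- **No smoothness.** The result covers the hinge and absolute losses and vector-valued predictions.
- **Role of the geometry.** The Lipschitz condition is Euclidean. Under an $\ell_1$ condition, sending everything is optimal.
- **Agnostic loss.** With $p$ domains, the rate is $\sqrt{(q/C+p)/T}$, up to logarithmic factors on the second term only.

The difficulty is that a non-smooth gradient can change by a constant when a few light predictors are omitted. Gradients from short exchanges are therefore biased, and their corrections need not have small variance. We show that convexity makes these corrections small *in the direction of the unknown optimum*. A chaining argument then shows that this is enough.

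### 1.1. Related work

Our protocol uses the weighted sampling and multi-round exchanges of Hamer et al. (2020). Their analysis credits a client with the whole gradient at the sampled ensemble, including derivatives with respect to predictors that were not sent. This is why their bound has no explicit factor $q$. We charge for every predictor a client evaluates, and our lower bound shows that the dependence on $q$ is then necessary. Under their accounting, a standard multilevel estimator already gives $T^{-1/2}$ (Blanchet & Glynn, 2015; Hu et al., 2021). Appendix E records this, without any claim of novelty.

The closest other work concerns learning from few attributes (Cesa-Bianchi et al., 2011). For the squared loss under an $\ell_1$ constraint, Hazan & Koren (2012) obtain $\sqrt{q\ln q/(CT)}$ in our notation. They cap the number of observations on each example, which is stricter than our model. Under such a cap, non-smooth losses can have a positive error floor (Bullins et al., 2016).

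For linear losses, the problem becomes prediction with limited advice (Seldin et al., 2014). With $C=1$, the logarithm can then be removed by median elimination (Even-Dar et al., 2002) or the Tsallis potential (Audibert & Bubeck, 2009). These arguments evaluate each predictor separately, which a nonlinear loss does not allow. Our basic lower bound is a standard argument from this literature; see also Shamir (2014). The main contribution is the matching upper bound.

Several tools are borrowed. A sum of Tsallis and Shannon potentials appears in Zimmert & Seldin (2020). Bounding regret by information gain is due to Russo & Van Roy (2016). Bubeck et al. (2015) combined it with minimax duality, and Lattimore & Szepesvári (2019) extended it to general potentials. Our chaining draws on Maurey's sampling argument (Pisier, 1981) and on chained mutual information (Asadi et al., 2018).

The agnostic loss is due to Mohri et al. (2019). Sending all predictors within the group-robust algorithms of Soma et al. (2022) or Haghtalab et al. (2022) gives $\tilde O(\sqrt{pq/(CT)})$. Recent work on compressed ensemble training (Parfenov et al., 2026) and compressed agnostic learning (Bai et al., 2026) studies stationarity in smooth non-convex problems.

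## 2. Learning scenario

Throughout, $q\ge2$, $\Delta_q$ is the probability simplex, and $c$ is a positive universal constant that may change between occurrences.

### 2.1. Clients and losses

A client is a pair $(X,\ell)$. Column $X_k$ holds the outputs of predictor $h_k$ on the client's data, and the ensemble with weights $\alpha\in\Delta_q$ has loss $\ell(X\alpha)$. Clients are drawn independently from an unknown, finitely supported distribution. The objective is
$$\mathsf L(\alpha)=\mathbb E\,\ell(X\alpha).$$

**Properties 1.** *For every client:*

1. *The columns $X_k$ lie in the unit ball of a Euclidean space of arbitrary dimension.*
2. *The function $\ell$ is convex and $G$-Lipschitz on that space.*

A client with $m$ examples and per-example loss $\ell_0$ fits this form with $X_k=m^{-1/2}(h_k(x_i))_{i\le m}$ and $\ell(u)=\frac1m\sum_i\ell_0(\sqrt m\,u_i,y_i)$. A cohort served together counts as one client. A convex Lipschitz loss defined only on a convex set extends to the whole space by inf-convolution with $G\|\cdot\|$.

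### 2.2. Communication

In each of $T$ rounds, the server sends at most $C$ predictors to one client. The client may store their outputs, and may return any function of $\ell$ and those outputs. Scalars such as weights are not charged.

A *session* is a run of consecutive rounds with one client. Our algorithms draw a new client for every session. Our lower bounds also allow returning to earlier clients.

## 3. Optimal rates for federated ensembles

Let $\mathcal R(q,C,T)$ be the infimum over algorithms of the worst-case value of $\mathbb E\,\mathsf L(\alpha^A)-\min_\alpha\mathsf L(\alpha)$, where $\alpha^A$ is the output.

**Theorem 1.** *Under Properties 1, for all $q\ge2$ and $C,T\ge1$,*
$$\frac G{32}\min\left\{1,\sqrt{\frac{q/C+\ln q}{T}}\right\}\le\mathcal R(q,C,T)\le cG\min\left\{1,\sqrt{\frac{q/C+\ln q}{T}}\right\}.$$

The lower bound uses only linear losses and is proved in Appendix A.1. The upper bound follows from Theorem 3 below.

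Bounded partial derivatives alone do not give this rate. The next result, proved in Appendix A.2, shows that the Euclidean assumption cannot be dropped.

**Proposition 1.** *Replace the Euclidean norm in Properties 1 by the $\ell_1$ norm. For $q\ge4$ and $C\le q$, the minimax excess loss is $\Theta(G\min\{1,\sqrt{q\ln q/(CT)}\})$.*

## 4. Algorithms

We first describe a sampling scheme shared by our algorithms. In all proofs we rescale the loss so that $G=1$. Fix an integer $n\ge1$ and set
$$J=\max\{0,\lfloor\log_2\ln q\rfloor\},\qquad K=2^Jn,\qquad b_0=\infty,\qquad b_j=q4^{-j}\quad(1\le j\le J).$$
Then $b_j\ge1$ and $\ln q<2^{J+1}$.

There are $K$ sessions. Each has an independent *level* $\nu\in\{0,\dots,J\}$, with $\Pr(\nu\le j)=\pi_j=2^{j-J}$. Write $n_j=K\Pr(\nu=j)$, so that $n_0=n$ and $n_j=2^{j-1}n$ for $j\ge1$.

Given current weights $\alpha$, let $\gamma_{0,k}=1$ and $\gamma_{j,k}=\min\{1,b_j\alpha_k\}$ for $j\ge1$. Draw independent uniform variables $U_k\in[0,1)$ and define
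$$S_j=\{k:U_k<\gamma_{j,k}\},\qquad \tilde\alpha^j_k=\frac{\alpha_k\mathbf 1\{k\in S_j\}}{\gamma_{j,k}},\qquad a_j=X^\top\nabla\ell(X\tilde\alpha^j)\in[-1,1]^q.$$
Here $0/0=0$, and $\nabla\ell$ is the subgradient of least norm. The sets $S_j$ decrease with $j$.

At level $j$, the server sends the predictors in $S_j$ and the weights $\tilde\alpha^i$ for $i\ge j$. It obtains the report
$$O_j=\big(S_i,\ (a_{i,k})_{k\in S_j}\big)_{i\ge j}.$$
The client can compute this from what it received, and $O_{j+1}$ is a function of $O_j$.

**Lemma 1.** *Given $\alpha$ and the client, $\mathbb E\|X\tilde\alpha^j-X\alpha\|^2\le1/b_j$. However the weights are updated, the $K$ sessions send more than $3qn$ predictors with probability at most $1/n$.*

*Proof.* By independence, the variance is at most $\sum_{k:\alpha_k>0}\alpha_k^2(1/\gamma_{j,k}-1)\le1/b_j$.

Each session sends at most $q$ predictors. The conditional mean of this number is at most $K^{-1}\sum_jn_jq4^{-j}\le1.5qn/K$. The sum of the conditionally centered counts therefore has variance at most $1.5q^2n$. Chebyshev's inequality gives the claim. □

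We stop communicating if a session would take the total above $3qn$. The number of rounds is then always at most
$$K+3qn/C\le3n(q/C+\ln q).\tag{1}$$
By Lemma 1, stopping changes the expected excess loss, or average regret, by at most $4/n$. We therefore analyze the unstopped process.

The *depth* of predictor $k$ is $\rho_k=\max\{j:\gamma_{j,k}=1\}$. Predictor $k$ is certain to be sent at every level $j\le\rho_k$. We use the potential
$$\Phi(\alpha)=-\frac2{\sqrt q}\sum_k\sqrt{\alpha_k}+\frac1{\ln q}\sum_k\alpha_k\ln\alpha_k\in[-3,0]$$
and its Bregman divergence $\mathsf B_\Phi$, computed on the support of the second argument.

**Lemma 2.** *Let $\rho_k$ be the depths at $\alpha$. For $y\in\Delta_q$ supported within the support of $\alpha$,*
$$\mathsf B_\Phi(y\|\alpha)\ge\sum_k2^{-\rho_k-1}(\sqrt{y_k}-\sqrt{\alpha_k})^2,\qquad \mathsf B_\Phi(y\|\alpha)\ge\frac{\|y-\alpha\|_1^2}{2\ln q}.$$

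*Proof.* Since $y\ln(y/x)-y+x\ge(\sqrt y-\sqrt x)^2$,
$$\mathsf B_\Phi(y\|\alpha)\ge\sum_{k:\alpha_k>0}\Big(\frac1{\sqrt{q\alpha_k}}+\frac1{\ln q}\Big)(\sqrt{y_k}-\sqrt{\alpha_k})^2.$$
If $\rho_k<J$, then $\sqrt{q\alpha_k}<2^{\rho_k+1}$. If $\rho_k=J$, then $\ln q<2^{\rho_k+1}$. The second claim is Pinsker's inequality. □

### 4.1. Standard federated ensembles with smooth losses

Define the gradient estimate $\hat g=g'+g''$ by
$$g'_k=\frac{\mathbf 1\{\nu\le\rho_k\}}{\pi_{\rho_k}}a_{\rho_k,k},\qquad g''_k=\sum_{j<\rho_k}\frac{\mathbf 1\{\nu\le j\}}{\pi_j}(a_{j,k}-a_{j+1,k}).\tag{2}$$
It is computable from $O_\nu$. Its mean over $\nu$ telescopes to the exact gradient $a_0$.

> **Algorithm LevelBoost**
>
> **Initialization:** $\alpha_1=(1/q,\dots,1/q)$. **Parameters:** $n$ and a step size $\eta$.
>
> For $t=1$ to $K$:
> 1. Draw a client, a level $\nu$, and the sets $S_j$ for $\alpha_t$.
> 2. Send the predictors in $S_\nu$, at most $C$ per round, and receive $O_\nu$.
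> 3. Form $\hat g$ by (2).
> 4. Set $\alpha_{t+1}=\operatorname{argmin}_{y\in\Delta_q}\ \eta\langle\hat g,y\rangle+\mathsf B_\Phi(y\|\alpha_t)$.
>
> **Output:** $\alpha^A=\frac1K\sum_t\alpha_t$.

*Figure 1. The algorithm for smooth losses.*

**Theorem 2.** *Suppose that Properties 1 hold and every $\nabla\ell$ is $H$-Lipschitz. With $\eta=2^{-J-3}\big(n(G^2+H^2\ln^2q/q)\big)^{-1/2}$, LevelBoost satisfies*
$$\mathbb E\,\mathsf L(\alpha^A)-\min_\alpha\mathsf L(\alpha)\le\frac{36}{\sqrt n}\Big(G+\frac{H\ln q}{\sqrt q}\Big).$$

The proof is in Appendix B. By (1), this is the optimal rate whenever $H\le G\sqrt q/\ln q$.

A non-smooth loss is within $G/(2\sqrt n)$ of its Moreau envelope with $H=G\sqrt n$. LevelBoost is therefore also optimal for non-smooth losses when $n\le q/\ln^2q$. Higher accuracy needs a different argument.

### 4.2. Removing smoothness

We state the general result as a regret bound, which also serves the agnostic loss. An *environment* fixes a comparator $\beta\in\Delta_q$, hidden from the server. Before session $t$, the server announces weights $\alpha_t$. The environment then draws $(X_t,\ell_t)$ from a finitely supported distribution that may depend on the announcements and on its own past.

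**Theorem 3.** *For every $q$ and $n$, there is a randomized server strategy that holds at most $K$ sessions, sends at most $3qn$ predictors, and, in every environment obeying Properties 1, satisfies*
$$\mathbb E\,\frac1K\sum_{t=1}^K\big[\ell_t(X_t\alpha_t)-\ell_t(X_t\beta)\big]\le\frac{cG}{\sqrt n}.$$

The proof is in Appendix C. Clients do the same computation as in LevelBoost, up to rounding.

*Proof of the upper bound in Theorem 1.* Take $n=\lfloor T/(3(q/C+\ln q))\rfloor$. If $n=0$, any output has excess loss at most $2G$. Otherwise, apply Theorem 3 with independent clients and $\beta\in\operatorname{argmin}\mathsf L$, and output the average announcement. Convexity and (1) finish the proof. □

### 4.3. Agnostic federated ensembles

Suppose there are $p\ge2$ client distributions with losses $\mathsf L_1,\dots,\mathsf L_p$, and the server chooses the domain of each new client. For a compact convex set $\Lambda\subseteq\Delta_p$, the objective is $\max_{\lambda\in\Lambda}\mathsf L(\alpha,\lambda)$, where $\mathsf L(\alpha,\lambda)=\sum_i\lambda_i\mathsf L_i(\alpha)$.

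**Theorem 4.** *Suppose that Properties 1 hold and $|\ell(0)|\le G$. There is a $T$-round algorithm with expected excess agnostic loss at most*
$$cG\sqrt{\frac{q/C+p\ln^4(pqT)}{T}}.$$
*For $\Lambda=\Delta_p$, every algorithm has worst-case excess $\Omega(G\min\{1,\sqrt{(q/C+\ln q+p)/T}\})$.*

The proof is in Appendix D. Unlike Theorem 3 of Hamer et al. (2020), this bound tends to zero for fixed $C$.

## 5. Conclusion

We determined the minimax rate of federated ensemble learning for convex Lipschitz losses. Two questions remain. The first is whether a polynomial-time server can attain it for non-smooth losses at all accuracies. The second is the optimal gain from serving many independent clients at once, which our bounds do not quantify.

## A. Proofs of the lower bounds

We let the server observe $\ell$ and the outputs of all predictors sent. For $\epsilon\le1/4$, both KL divergences between $\mathrm{Ber}(1/2)$ and $\mathrm{Ber}(1/2+\epsilon)$ are at most $4\epsilon^2$.

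Let $P_0,\dots,P_m$ be laws of the transcript, with $m\ge2$. An estimator $\hat k\in[m]$ has average success probability $\frac1m\sum_{k=1}^mP_k(\hat k=k)\le3/4$ under either of the conditions
$$\text{(a) }\ \frac1m\sum_k\mathrm{KL}(P_0\|P_k)\le\frac18,\qquad\text{(b) }\ \max_k\mathrm{KL}(P_k\|P_0)\le\frac{\ln m}6.$$
Case (a) follows from Pinsker's inequality. Case (b) follows from data processing, convexity, and $\mathrm{KL}(\mathrm{Ber}(3/4)\|\mathrm{Ber}(1/m))\ge(\ln m)/6$.

### A.1. Lower bound of Theorem 1

Let $\ell(u)=-u$ and let the $X_k$ be independent bits. All are fair in instance $0$. In instance $k$, the bit $X_k$ has mean $1/2+\epsilon$, so the excess loss is $\epsilon(1-\alpha^A_k)$.

At most $CT$ bits are observed, from at most $T$ clients. The chain rule gives
$$\sum_k\mathrm{KL}(P_0\|P_k)\le4\epsilon^2CT,\qquad \mathrm{KL}(P_k\|P_0)\le4\epsilon^2T.$$
With $\epsilon^2=\min\{1/16,\max\{q/C,\ln q\}/(32T)\}$, either (a) or (b) holds. Drawing $\hat k\sim\alpha^A$ shows that the average excess is at least $\epsilon/4$. □

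The first divergence bound uses only the number of transmissions, and the second only the number of clients. Each count stated in the introduction is thus necessary on its own.

### A.2. Proof of Proposition 1

Sending all predictors and running exponentiated gradient gives the upper bound. The lower bound uses secret sharing (Shamir, 1979). We may assume $q=2m$, duplicating one predictor if $q$ is odd.

Fix distinct nonzero points $z_1,\dots,z_m$ in a finite field $\mathbb F$. Let $\mathcal P$ be the set of polynomials of degree at most $d=\lfloor m/2\rfloor$ whose value at zero is $0$ or $1$. A client has a uniform $f\in\mathcal P$ and, independently, bits $Y_1,\dots,Y_m$ distributed as in A.1. Its outputs are the point masses
$$X_k=e_{(k,f(z_k))},\qquad X_{m+k}=e_{f(0)\oplus Y_k}\qquad(k\le m)$$
on $([m]\times\mathbb F)\sqcup\{0,1\}$. All clients have the loss
$$\ell(u)=\max_{g\in\mathcal P}\Big(2\sum_ku_{(k,g(z_k))}-u_{g(0)\oplus1}\Big)+4\sum_k\Big|\sum_{y\in\mathbb F}u_{(k,y)}-\frac1{2m}\Big|.$$
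It is convex and $6$-Lipschitz in $\ell_1$, so rescaling costs only a constant.

Given $\alpha$, form $\alpha'$ by setting the first $m$ weights to $1/(2m)$ and rescaling the rest to total $1/2$, arbitrarily if they vanish. Then $\|\alpha-\alpha'\|_1\le2\sum_{k\le m}|\alpha_k-1/(2m)|$. The maximum in $\ell$ is $2$-Lipschitz, so $\ell(X\alpha')\le\ell(X\alpha)$.

At $\alpha'$, the choice $g=f$ scores $1-\sum_k\alpha'_{m+k}Y_k\ge1/2$. Any other $g$ agrees with $f$ on at most $m/2$ points and scores at most $1/2$. The excess in instance $k$ is therefore at least $\frac\epsilon2(1-2\alpha'_{m+k})$.

Reveal the last $m$ outputs of each client for free. These, together with any $d$ values $f(z_k)$, are uniform in every instance, even when the points are chosen adaptively. The next value determines $f$ and contributes at most $4\epsilon^2$ to the divergence. At most $2CT/m$ clients reveal that many values. Hence $\mathrm{KL}(P_k\|P_0)\le8\epsilon^2CT/m$.

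With $\epsilon^2=\min\{1/16,m\ln m/(48CT)\}$, condition (b) gives average excess at least $\epsilon/8$. □

## B. Convergence for smooth losses (Theorem 2)

Let $\chi=1+H^2\ln^2q/q$. The mirror descent step satisfies, for every $\beta\in\Delta_q$,
$$\eta\langle\hat g,\alpha_t-\beta\rangle\le\mathsf B_\Phi(\beta\|\alpha_t)-\mathsf B_\Phi(\beta\|\alpha_{t+1})+\eta\langle\hat g,\alpha_t-\alpha_{t+1}\rangle-\mathsf B_\Phi(\alpha_{t+1}\|\alpha_t).$$
We assign half of the last divergence to each of $g'$ and $g''$.

For $g'$, put $u_k=\sqrt{\alpha_{t+1,k}}-\sqrt{\alpha_{t,k}}$, so that $\alpha_{t+1,k}-\alpha_{t,k}=2\sqrt{\alpha_{t,k}}u_k+u_k^2$. Since $\eta|g'_k|\le2^{-\rho_k-3}$, Lemma 2 bounds the contribution of coordinate $k$ by
$$2\eta|g'_k|\sqrt{\alpha_{t,k}}\,|u_k|-2^{-\rho_k-3}u_k^2\le2^{\rho_k+3}\eta^2(g'_k)^2\alpha_{t,k}.$$
The conditional mean of $(g'_k)^2$ is at most $2^{J-\rho_k}$. The expected total is thus at most $8\eta^22^J$.

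For $g''$, the second inequality of Lemma 2 bounds the contribution by $\eta^2\ln q\,\|g''\|_\infty^2$. Smoothness and Lemma 1 give $(\mathbb E\|a_j-a_{j+1}\|_\infty^2)^{1/2}\le3H2^j/\sqrt q$. By Minkowski's inequality,
$$(\mathbb E\|g''\|_\infty^2)^{1/2}\le\sum_{j<J}2^{(J-j)/2}\frac{3H2^j}{\sqrt q}\le\frac{8H2^J}{\sqrt q}.$$
If $J=0$, then $g''=0$. Otherwise $2^J\le\ln q$. The two contributions therefore total at most $64\eta^22^J\chi$.

Summing over $t$, and using $\mathsf B_\Phi(\beta\|\alpha_1)\le3$, unbiasedness and convexity,
$$\mathbb E\,\mathsf L(\alpha^A)-\mathsf L(\beta)\le\frac3{\eta K}+64\eta2^J\chi=32\sqrt{\chi/n}.$$
Stopping adds at most $4/n$. □

## C. Convergence for general losses (Theorem 3)

### C.1. Reduction to a prior

Let $\zeta=n^{-1/2}$. We make the game finite as follows:

- Announcements lie in a finite $\zeta$-net of $\Delta_q$ in $\ell_1$.
- Transmitted weights are multiples of $\zeta/q$ in $[0,1]$.
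- Clients round each $a_{j,k}$ toward zero to a multiple of $\zeta$.

In each session the server chooses an announcement, a level, nested sets, and weights supported on those sets. There are finitely many deterministic strategies that respect the cap $3qn$. Each environment gives a bounded vector of expected average regrets, indexed by these strategies. Apply the minimax theorem to the closed convex hull of these vectors. It then suffices to give, for each finitely supported prior on environments, a randomized strategy with expected average regret at most $c/\sqrt n$.

Fix such a prior, so that $\beta$ is random. Let $\mathcal F_t$ record the levels and reports of the first $t$ sessions. From now on,
$$\alpha_t=\mathbb E[\beta\mid\mathcal F_{t-1}].$$
The server announces a nearest net point, which costs at most $\zeta$ in average regret. It samples from $\alpha_t$ as in Section 4 and rounds the weights $\tilde\alpha^j$ down. Below, $a_j$ and $O_j$ refer to the rounded answers.

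Choose $t$ uniformly from $[K]$, put $\mathcal F=(t,\mathcal F_{t-1})$, and drop the index $t$. We must bound
$$R=\mathbb E[\ell(X\alpha)-\ell(X\beta)].$$
All of $O_0,\dots,O_J$ are defined, although only $O_\nu$ is seen. Set
$$\alpha^{(j)}=\mathbb E[\beta\mid\mathcal F,O_j],\qquad\alpha^{(J+1)}=\alpha,\qquad\delta_j=\alpha^{(j)}-\alpha^{(j+1)}.$$
With $O_{J+1}$ empty, nesting gives $\mathbb E[\delta_j\mid\mathcal F,O_{j+1}]=0$.

### C.2. Light coordinates

**Lemma 3.** $\displaystyle\sum_{j=0}^J\mathbb E\sum_{k:\rho_k\le j}|\delta_{j,k}|\le20/\sqrt n.$

*Proof.* The sequence $\alpha_t$ is a martingale, so the expected increments of $\Phi(\alpha_t)$ equal the expected Bregman divergences. The range of $\Phi$ is at most $3$, and each level is drawn independently. By Lemma 2,
$$\sum_jn_j\,\mathbb E\sum_k2^{-\rho_k-1}\Big(\sqrt{\alpha^{(j)}_k}-\sqrt{\alpha_k}\Big)^2\le3.$$
Also $\mathbb E\big[\big(\sqrt{\alpha_k^{(j)}}+\sqrt{\alpha_k}\big)^2\mid\mathcal F\big]\le4\alpha_k$, and $\rho_k$ is determined by $\mathcal F$. By Cauchy–Schwarz and $n_j\ge2^{j-1}n$,
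$$\sum_j\mathbb E\sum_{k:\rho_k\le j}|\alpha_k^{(j)}-\alpha_k|\le\Big(3\,\mathbb E\sum_k4\alpha_k\sum_{j\ge\rho_k}\frac{2^{\rho_k+1}}{n_j}\Big)^{1/2}\le\sqrt{96/n}.$$
Finally, Jensen's inequality gives $\mathbb E[|\delta_{j,k}|\mid\mathcal F]\le2\,\mathbb E[|\alpha_k^{(j)}-\alpha_k|\mid\mathcal F]$. □

### C.3. Gradient corrections

Given $\beta$, draw indices $\kappa_1,\kappa_2,\dots$ independently from $\beta$ and independently of the interaction. Define the conditional mutual information $I_j(s)=I(\kappa_{1:s};O_j\mid\mathcal F)$.

By the chain rule, $\sum_jn_jI_j(s)=I(\kappa_{1:s};\mathcal F_K)$. Given the counts of $\kappa_{1:s}$, their order is uniform and independent of $\mathcal F_K$. The information is therefore at most the entropy of the counts. For $s\le q$, this gives
$$n_jI_j(s)\le\ln\binom{q+s-1}{s}\le s\ln\frac{2eq}s.\tag{3}$$
When $s$ is comparable to $q$, the information per index is a constant rather than $\ln q$. The next lemma shows that these large values of $s$ dominate when a vector is small along $\beta-\alpha$.

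**Lemma 4.** *Let $1\le j\le J$ with $b_j\le n$. Let $d\in[-2,2]^q$ be a function of $(\mathcal F,O_0)$, and put $\mu=\mathbb E|\langle d,\beta-\alpha\rangle|$. Then*
$$|\mathbb E\langle d,\delta_{j-1}\rangle|\le\frac{c\,j\,2^{-j/2}}{\sqrt n}\big(1+\mu\sqrt{b_j}\big)^{1/4}.$$

*Proof.* Write $B=1+\mu\sqrt{b_j}$.

**Resampled laws.** For $0\le i\le J$, define a law $Q_i$ as follows. Draw $(\mathcal F,O_0)$ from its true law. Draw $\beta$ from its conditional law given only $(\mathcal F,O_i)$. Then draw the indices from $\beta$. Thus $Q_0$ is the true law.

Restrict these laws to $(\mathcal F,O_0,\kappa_{1:s})$, and let $h_s(Q,Q')=\|\sqrt Q-\sqrt{Q'}\|_2$ be the Hellinger distance between the restrictions. For $i\le i'$,
$$h_s^2(Q_i,Q_{i'})\le\mathrm{KL}(Q_i\|Q_{i'})=I_i(s)-I_{i'}(s)\le I_i(s).\tag{4}$$
For an event $E$ and a function $D$ of these variables, the triangle and Cauchy–Schwarz inequalities give
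$$Q'(E)\le2Q(E)+2h_s^2,\qquad|\mathbb E_QD-\mathbb E_{Q'}D|\le h_s\big(\|D\|_{L_2(Q)}+\|D\|_{L_2(Q')}\big).\tag{5}$$

**The chain.** Let $m_*=\lfloor\log_4b_j\rfloor$ and $s_m=4^{m_*-m}$ for $0\le m\le m_*$. Then $q4^{-j-m-1}<s_m\le b_j4^{-m}$. By (3) and $b_j\le n$,
$$I_0(s_m)\le c(j+m)4^{-m},\qquad I_{j-1}(s_m)\le\frac{c\,s_m(j+m)}{2^jn}.\tag{6}$$
Define
$$W_m=\frac1{s_m}\sum_{l\le s_m}d_{\kappa_l}-\langle d,\alpha\rangle,\qquad\theta_m=6\sqrt{m/s_m},\qquad V_m=W_m\mathbf 1\{|W_m|>\theta_m\}.$$
Put $V_{m_*+1}=0$ and $D_m=V_m-V_{m+1}$. The variable $D_m$ uses only the first $s_m$ indices. Since $V_0=W_0$ and $\mathbb E_{Q_i}W_0=\mathbb E\langle d,\alpha^{(i)}-\alpha\rangle$,
$$\mathbb E\langle d,\delta_{j-1}\rangle=\sum_{m=0}^{m_*}\big(\mathbb E_{Q_{j-1}}D_m-\mathbb E_{Q_j}D_m\big).\tag{7}$$

**The increments are small.** Let $w=\langle d,\beta-\alpha\rangle$. Under every $Q_i$, Hoeffding's inequality, applied conditionally on $(\mathcal F,O_0,\beta)$, gives
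$$Q_i(|W_m-w|>u)\le2e^{-s_mu^2/8}.$$
Hence $\|V_m-w\|_{L_4(Q_i)}\le\theta_m+c/\sqrt{s_m}$. At the last step, $|V_{m_*+1}-w|\le4$ and $s_{m_*}=1$. For all $m\le m_*$, it follows that
$$\|D_m\|_{L_4(Q_i)}\le c\sqrt{(m+1)/s_m}.\tag{8}$$

**The increments are rarely nonzero.** Under $Q_0$, the mean of $|w|$ is $\mu$. For $1\le m\le m_*$, the Markov and Hoeffding inequalities at $\theta_m/2$ give
$$Q_0(V_m\ne0)\le\frac{2\mu}{\theta_m}+2e^{-9m/8}\le2B2^{-m}.$$
The final bound also holds trivially for $m=0$. Thus $Q_0(D_m\ne0)\le3B2^{-m}$. By (4), (5) and (6), for every $i$,
$$Q_i(D_m\ne0)\le6B2^{-m}+2I_0(s_m)\le cB(j+m)2^{-m}.$$
Combining this with (8) by Hölder's inequality,
$$\|D_m\|_{L_2(Q_i)}\le c\sqrt{(m+1)/s_m}\,\big(B(j+m)2^{-m}\big)^{1/4}.$$

**Summation.** Apply the second inequality of (5) to each term of (7), using (4) and (6). The factors $s_m$ cancel, leaving
$$|\mathbb E\langle d,\delta_{j-1}\rangle|\le\frac{cB^{1/4}}{\sqrt{2^jn}}\sum_{m\ge0}(m+1)^{1/2}(j+m)^{3/4}2^{-m/4}\le\frac{c\,jB^{1/4}}{\sqrt{2^jn}}.\qquad\square$$

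### C.4. Completing the proof

We may assume $R\ge0$. Let $j_0$ be the largest $j\le J$ with $b_j\ge n$, which exists because $b_0=\infty$. Define
$$r_i=\mathbb E\langle a_i,\alpha-\beta\rangle,\qquad r=\max\{0,r_{j_0},\dots,r_J\}.$$

Let $e_i=2\|X\tilde\alpha^i-X\alpha\|+4\zeta$, with $\tilde\alpha^i$ unrounded. The subgradient inequality at the sampled point and the Lipschitz property give
$$\phi_i:=\ell(X\beta)-\ell(X\alpha)-\langle a_i,\beta-\alpha\rangle+e_i\ge0.$$
Here rounding the weights and rounding the answers each account for $2\zeta$. By Lemma 1, $\mathbb Ee_i\le6/\sqrt{\min\{b_i,n\}}$. Since $0\le\mathbb E\phi_i=r_i-R+\mathbb Ee_i$, taking $i=j_0$ gives
$$R\le r+6/\sqrt n.\tag{9}$$

Now let $j_0\le i<j\le J$, so that $b_j<n$. We have
$$\langle a_i-a_j,\beta-\alpha\rangle=\phi_j-\phi_i+e_i-e_j.$$
All four variables on the right are nonnegative, and $R\ge0$. Consequently
$$\mathbb E|\langle a_i-a_j,\beta-\alpha\rangle|\le2r+24/\sqrt{b_j}.\tag{10}$$

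Fix $i\ge j_0$. Since $a_i$ is determined by $O_0$,
$$r_i=\mathbb E\langle a_i,\alpha-\alpha^{(0)}\rangle=-\sum_{j=0}^J\mathbb E\langle a_i,\delta_j\rangle.$$
In term $j$, write $a_i=g_j+(a_i-g_j)$, where $g_j=a_{\max\{i,j+1\}}$ for $j<J$ and $g_J=a_i$.

If $\rho_k>j$, then $g_{j,k}$ is part of $O_{j+1}$. This coordinate contributes zero, because $\mathbb E[\delta_j\mid\mathcal F,O_{j+1}]=0$. By Lemma 3, the other coordinates of the vectors $g_j$ contribute at most $20/\sqrt n$ in total.

The remainder $a_i-g_j$ vanishes unless $i<j+1\le J$. In that case Lemma 4 applies at index $j+1$, with $\mu$ bounded by (10). Maximizing over $i$ yields
$$r\sqrt n\le20+c\sum_{j\ge1}j2^{-j/2}\,\big(25+2r\sqrt n\big)^{1/4}.$$
The series converges and the right side is sublinear in $r\sqrt n$. Hence $r\sqrt n\le c$, and (9) gives $R\le c/\sqrt n$. Rounding the announcements and stopping add at most $\zeta+4/n$. □

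## D. Convergence for the agnostic loss (Theorem 4)

**Upper bound.** Let $\omega=\lceil\log_2(pqT)\rceil$. Take $2\le n\le T$ and put $m_*=\lceil\log_2n\rceil$.

A *probe* at $\alpha$ is the following multilevel estimate. Draw $m\in\{1,\dots,m_*\}$ with probability $2^{-m}$, and set $m=0$ otherwise. Draw $2^m$ independent indices from $\alpha$, and let $\hat\alpha_s$ be the empirical distribution of the first $s$. A new client from each domain $i$ receives these predictors and returns
$$\xi_i=\ell(X\hat\alpha_1)+\mathbf 1\{m\ge1\}\,2^m\big(\ell(X\hat\alpha_{2^m})-\ell(X\hat\alpha_{2^{m-1}})\big).$$

We have $\mathbb E\|X(\hat\alpha_s-\alpha)\|\le s^{-1/2}$, so telescoping gives $|\mathbb E\xi_i-\mathsf L_i(\alpha)|\le n^{-1/2}$. By bounded differences and a union bound, the maximum of $\|X(\hat\alpha_s-\alpha)\|^2$ over the $p$ clients has mean at most $c\omega/s$. Therefore $\mathbb E\|\xi\|_\infty^2\le c\omega^2$.

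Run the strategy of Theorem 3. After each announcement $\alpha_t$, make $\lceil\omega^32^{-J}\rceil$ probes at $\alpha_t$, updating $\lambda\in\Lambda$ by entropic mirror ascent after each one. Draw the domain for session $t$ from the average $\bar\lambda_t$ of the iterates used at these probes. The total number of probes satisfies $n\omega^3\le N\le2n\omega^3$.

For gradients with conditional means $\bar\xi_s$ and $\mathbb E\|\xi_s\|_\infty^2\le v^2$, tuned entropic mirror ascent satisfies
$$\mathbb E\max_{\lambda\in\Lambda}\frac1N\sum_s\langle\bar\xi_s,\lambda-\lambda_s\rangle\le cv\sqrt{\ln p/N}.$$
This follows by applying the mirror descent regret bound to both $\xi_s$ and $\bar\xi_s-\xi_s$ (Nemirovski et al., 2009, Section 3). Here the right side is at most $c/\sqrt n$.

The probes and domain choices form an environment in the sense of Section 4.2. For an agnostic minimizer $\beta$ and the average announcement $\alpha^A$,
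$$\mathbb E\max_\lambda\mathsf L(\alpha^A,\lambda)\le\mathbb E\frac1K\sum_t\mathsf L(\alpha_t,\bar\lambda_t)+\frac c{\sqrt n}\le\max_\lambda\mathsf L(\beta,\lambda)+\frac c{\sqrt n}.$$

A probe takes at most $p2^m$ rounds. The variables $2^m$ are independent, are at most $2n$, and have mean in $[1,\omega+1]$. By Chernoff's bound, the probes take at most $8pn\omega^4$ rounds, except with probability $e^{-\omega^3/6}\le c/n$. In that event we stop and output any point. Choose the largest $n$ with $n(3q/C+3\ln q+8p\omega^4)\le T$. If $n<2$, the claim is trivial.

**Lower bound.** Identical domains give the bound of Theorem 1. For the term in $p$, let $X_1=1$ and let all other outputs be zero, so that $X\alpha=u=\alpha_1$. Domain $p$ has loss $1/2+\epsilon(1-u)$. Every other domain has loss $Y+\epsilon u$, with $Y$ a fair bit. The excess agnostic loss is $\epsilon|u-1/2|$.

Some domain $i<p$ is sampled at most $T/(p-1)$ times in expectation. Raising the mean of its bit to $1/2+\epsilon$ changes the excess to $\epsilon u$. For $\epsilon^2=\min\{1/16,(p-1)/(8T)\}$, the two transcript laws are within total variation $1/2$. Considering the event $u\ge1/4$ shows that one of the two expected excesses is at least $\epsilon/16$. □

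## E. The rate when the whole gradient is supplied

Adopt the accounting of Hamer et al. (2020). A client returns its whole gradient $g(u)$ at any sampled weights $u$ whose support it has received. As in their analysis, $\|g\|_*\le G$, and the first-order Taylor remainder of $g$ between $u$ and $u'$ is at most $\frac M2\|u-u'\|_2^2$. The mirror map is $\sigma$-strongly convex, with divergence at most $r_\alpha$.

Draw $m\ge1$ with probability $w_m\propto2^{-3m/2}$, and draw $2^m$ independent copies of their weighted sample $\tilde\alpha$. Let $u$ and $u'$ be the averages of the two halves. The estimator of Blanchet & Glynn (2015) is
$$\hat g=g(\tilde\alpha^{(1)})+\frac1{w_m}\Big[g\Big(\frac{u+u'}2\Big)-\frac{g(u)+g(u')}2\Big].$$

The coordinates of $\tilde\alpha-\alpha$ are independent, centered and bounded by $1/C$, with total variance at most $1/C$. Thus $\mathbb E\|\tilde\alpha-\alpha\|_2^4\le2/C^2$, and so $\mathbb E[\|u-u'\|_2^4\mid m]\le c\,4^{-m}/C^2$. The bracket has dual norm at most $\frac M8\|u-u'\|_2^2$.

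It follows that $\mathbb E\|\hat g\|_*^2\le c(G^2+M^2/C^2)$, and the mean of $\hat g$ telescopes to $g(\alpha)$. Each step takes $O(1)$ rounds in expectation, since $\sum_mw_m2^m<\infty$. With $O(T)$ expected rounds, mirror descent therefore has excess loss at most
$$c\sqrt{\frac{r_\alpha(G^2+M^2/C^2)}{\sigma T}}.$$
The exponent $1/3$ is thus suboptimal under either accounting. □
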